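# Local and Global Compatibility of Graphical Causal Statements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal graphs stated on small sets of variables can be falsified by showing that no joint graph has them as marginals. We ask whether such a contradiction must already be visible on a bounded number of variables. For complete lists of $k$-variate statements, we prove that the answer is yes if and only if $k\le3$. Three variables suffice for bivariate statements, which corrects a characterization of Jahn and Janzing (2026), and seven suffice for trivariate statements. For every $k\ge4$, the smallest contradiction can be arbitrarily large. We then study how many bivariate statements must be changed to restore compatibility. Triples can underestimate this number by a linear factor, and it is NP-hard to approximate within any polylogarithmic factor. The difficulty comes from claims that a causal effect is unconfounded: once these are disregarded, triples determine the number up to a factor of five.

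## 1. Introduction

An expert or a language model can be asked about a causal system a few variables at a time. Even when no answer can be verified, the answers may contradict each other. A contradiction among three variables is easy to find and to show to its author, whereas one that needs a hundred variables is not. This leads to a basic question: can causal statements be compatible on every small set of variables and still be incompatible as a whole?

Combining causal information from overlapping variable sets goes back at least to Tillman et al. (2008) and Triantafillou et al. (2010). Faller et al. (2024) introduced graphical compatibility to evaluate discovery algorithms without ground truth. Jahn and Janzing (2026) apply it to complete lists of bivariate statements. They state a characterization of compatible lists, define an NP-hard incompatibility score from it, and give a heuristic upper bound for that score. To our knowledge, neither the size of a smallest contradiction nor the approximability of the distance to compatibility has been studied for these lists.

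We first determine for which $k$ compatibility is local. The characterization of Jahn and Janzing turns out to be sufficient but not necessary, since it rejects the true statements about a causal chain. We replace it by four rules on triples, and then show that locality extends to $k=3$ and no further.

Second, we ask whether local contradictions also measure how wrong a bivariate list is. They do not, and unless P = NP, no polynomial-time algorithm achieves a polylogarithmic factor. We identify a relaxation that is zero on true statements and can be approximated within a constant factor.

Several tools are borrowed. Keeping every edge that low-order information does not exclude is an idea used by Wienöbst and Liśkiewicz (2020) and Mogensen (2023). Our reduction starts from the minimization form of Label Cover (Kortsarz, 2001). Our approximation adapts the pivoting method of Ailon et al. (2008), with the deterministic pivot choice of van Zuylen and Williamson (2009). Its analysis follows Cohen-Addad et al. (2022), who showed for metrics that a pivot creates no new violated triple.

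## 2. Compatibility from Local Checks

### 2.1. Graphical Causal Statements

An *acyclic directed mixed graph* (ADMG) has directed and bidirected edges and no directed cycle. A *confounding path* between $u$ and $v$ is a path of the form
$$u\leftarrow\dots\leftarrow s\to\dots\to v\qquad\text{or}\qquad u\leftarrow\dots\leftarrow s\leftrightarrow t\to\dots\to v,$$
where only the second form allows $s=u$ or $t=v$. We call its two directed parts its *branches*.

The *marginal* of an ADMG on a set $S$ has the edge $u\to v$ (respectively $u\leftrightarrow v$) if there is a directed (respectively confounding) path from $u$ to $v$ with no interior vertex in $S$. Marginalizing in stages gives the same graph as marginalizing at once (Richardson et al., 2023).

**Definition 2.1** (compatibility). A *$k$-variate list* on a set $V$ of $n$ variables assigns an ADMG to each $k$-element subset of $V$. A *model* for $W\subseteq V$ is an ADMG on $W$ with the assigned marginal on each $k$-element subset of $W$. The set $W$ is *compatible* if it has a model, and the list is compatible if $V$ is.

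### 2.2. Bivariate Statements

For $k=2$, we identify the list with its *statement graph* $G$, the union of its bivariate ADMGs. We write $u\sim v$ if $u$ and $v$ are joined by some edge. We write $u\Rightarrow v$ for an *unconfounded effect*, meaning that $u\to v$ is present and $u\leftrightarrow v$ is absent.

Lemma 3.5 of Jahn and Janzing (2026) asserts that $G$ is compatible exactly when its directed part is acyclic and transitive and the endpoints of each confounding path of $G$ are joined by a bidirected edge. Their score $\operatorname{incomp}(G)$ counts the edge modifications needed to meet these conditions. The last condition is too strong.

**Example 2.2** (causal chain). The true statements about $X_1\to\dots\to X_n$ are $X_i\Rightarrow X_j$ for all $i<j$. Their statement graph contains the confounding path $X_2\leftarrow X_1\to X_3$ but not the edge $X_2\leftrightarrow X_3$. In the chain itself, this path expands to a walk that visits $X_2$ twice.

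Every triple fails in the same way, so the pairs left unmodified must form a triangle-free graph. By Mantel's theorem, these true statements have $\operatorname{incomp}(G)\ge n(n-2)/4$.

Counting only confounding paths that contain a bidirected edge does not rescue the lemma, as adding $X_1\leftrightarrow X_2$ to the chain shows. The exact conditions are as follows.

**Theorem 2.3.** *For a statement graph $G$, the following are equivalent:*

1. *$G$ is compatible.*
2. *Every set of at most three variables is compatible.*
3. *For all distinct $a,b,c$:*
   - **(R1)** *$a\to b$ and $b\to c$ imply $a\to c$;*
   - **(R2)** *$a\to b$ and $a\to c$ imply $b\sim c$;*
   - **(R3)** *$a\leftrightarrow b$ and $b\to c$ imply $a\leftrightarrow c$ or $b\to a$;*
   - **(R4)** *$a\Rightarrow b$ and $b\Rightarrow c$ imply $a\Rightarrow c$.*

The proof builds a model by discarding edges of $G$ that are explained by longer paths. All proofs are in Appendix B.

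### 2.3. Statements on More Variables

Locality extends to trivariate statements and fails beyond them.

**Theorem 2.4.** *A trivariate list is compatible if and only if every set of at most seven variables is compatible.*

**Theorem 2.5.** *For all $k\ge4$ and $m\ge1$, there is an incompatible $k$-variate list on $2m+k+1$ variables in which every set of fewer than $m$ variables is compatible.*

Both results turn on the same situation. If the effect of $a$ on $b$ is said to be confounded, then some edge must leave the ancestors of $a$ to create the confounding, and other statements may rule out the candidates one at a time. For $k\ge4$, this elimination can run along an arbitrarily long chain. For $k=3$, any long elimination can be shortened.

## 3. Incompatibility Scores

### 3.1. Two Scores That Vanish on True Statements

We return to bivariate lists. Let $\Delta(G,G^*)$ be the number of pairs on which two statement graphs differ. Let $\overline G$ be obtained from $G$ by deleting every bidirected edge that is parallel to a directed edge. As in an ancestral graph (Richardson and Spirtes, 2002), a directed edge of $\overline G$ does not say whether the effect is confounded.

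**Definition 3.1.** The *repair score* and the *ancestral score* are
$$\operatorname{err}(G)=\min_{G^*}\Delta(G,G^*),\qquad \operatorname{anc}(G)=\min_{G^*}\Delta(\overline G,\overline{G^*}),$$
where $G^*$ ranges over compatible statement graphs.

We have $\operatorname{anc}(G)\le\operatorname{err}(G)$. If the true system is an ADMG, then $\operatorname{err}(G)$ is at most the number of false statements. Counting edge modifications instead of pairs changes the scores by a factor of at most three.

Theorem 2.3 lets us decide whether $\operatorname{err}(G)\le j$ in time $O(15^jn^3)$. We find an incompatible triple and branch over its three pairs and the five other statements on each.

### 3.2. Hardness of the Repair Score

Suppose that every incompatible triple contains one of $\tau$ given pairs. Isolating one endpoint of each pair gives $\operatorname{err}(G)\le(n-1)\tau$. This linear loss is unavoidable.

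**Lemma 3.2.** *For every $m\ge1$, there is a statement graph on $3m+2$ variables with $\operatorname{err}(G)\ge m$ whose incompatible triples all contain the same pair.*

Methods that look beyond triples also face a barrier.

**Theorem 3.3.** *For every $c>0$, approximating $\operatorname{err}(G)$ within a factor $(\log n)^c$ is NP-hard. For every $0<\varepsilon<1$, no polynomial-time algorithm achieves the factor $2^{(\log n)^{1-\varepsilon}}$ unless NP has quasi-polynomial-time algorithms. Both claims hold even for inputs with $\operatorname{anc}(G)=0$.*

The reduction uses that $b\Rightarrow d$ makes $b$ a bottleneck among the ancestors of $d$. Each such statement can therefore demand a cut in a subgraph of our choice.

### 3.3. Approximation of the Ancestral Score

Call a triple $T$ *bad* if $\operatorname{anc}(G[T])>0$. Let $\tau^*(G)$ be the minimum of $\sum_e x_e$ over weights $x_e\in[0,1]$ on pairs such that the three pairs of each bad triple have total weight at least one. This is a linear program of polynomial size.

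**Theorem 3.4.** *Every statement graph satisfies*
$$\tau^*(G)\le\operatorname{anc}(G)\le5\,\tau^*(G).$$
*A compatible $G^*$ with $\Delta(\overline G,\overline{G^*})\le5\tau^*(G)$ can be found in deterministic polynomial time.*

In particular, $\tau^*(G)$ certifies a minimum number of false statements, which a heuristic upper bound cannot do.

## 4. Discussion

Checks on a bounded number of variables can falsify every incompatible bivariate or trivariate list, but not every list of larger statements. For bivariate lists, we suggest computing $\operatorname{err}$ exactly when it is small and reporting $\tau^*$ otherwise. Example 2.2 concerns the graphical score as defined in Jahn and Janzing (2026). We have not examined their implementation, and their results on linear statements are unaffected.

We do not know whether seven is optimal in Theorem 2.4, or whether $\operatorname{err}$ can be approximated within $n^{1-\varepsilon}$ for some $\varepsilon>0$.

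## Impact Statement

These results can support audits of causal claims made by people or by AI systems. A compatible list may still be false.

## A. Additional Background

Directed paths may have length zero, so every vertex is its own ancestor. A *cover* of a partial order is a pair $x<y$ with no element strictly between them.

**Lemma A.1.** *Let $u\ne v$ be vertices of an ADMG.*

*(a) Let $P$ be a directed path from $s$ to $u$ avoiding $v$, and $Q$ a directed path from $t$ to $v$ avoiding $u$. If $s=t$ or $s\leftrightarrow t$, then some confounding path between $u$ and $v$ uses only vertices of $P$ and $Q$.*

*(b) Let $A$ be the set of ancestors of $u$. Suppose that $v\notin A$ and that a confounding path joins $u$ and $v$. Then there is an ancestor $y\notin A$ of $v$ with an* exit edge*, that is, an edge $x\leftrightarrow y$ with $x\in A$ or an edge $x\to y$ with $x\in A\setminus\{u\}$. Moreover, a confounding path joins $u$ and $y$.*

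*Proof.* (a) If $P$ and $Q$ are disjoint, join them by $s\leftrightarrow t$. Otherwise, start both paths at the last vertex of $P$ that lies on $Q$. This vertex is neither $u$ nor $v$.

(b) Walk along the confounding path from $u$, and let $y$ be the first vertex outside $A$. It lies on the branch to $v$. The edge just traversed and the segment from $u$ to $y$ have the required form. ∎

A *Label Cover* instance consists of a bipartite multigraph with edge set $E$ and no isolated vertex, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$. Its *value* is the largest fraction of edges with $\pi_e(f(u))=f(v)$ under a labeling $f$ of the vertices.

**Theorem A.2.** *Consider the problem of distinguishing instances of size $N$ and alphabet size at most $N$ that have value $1$ from those with value at most $\delta$.*

- *For every $c>0$, it is NP-hard with $\delta=(\log N)^{-c}$ (Dinur and Steurer, 2014, Corollary 1.4).*
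- *For every $0<\varepsilon<1$, it has no polynomial-time algorithm with $\delta=2^{-(\log N)^{1-\varepsilon}}$ unless NP has quasi-polynomial-time algorithms (the PCP theorem with Raz, 1998).*

## B. Proofs

### B.1. Proof of Theorem 2.3

Item 1 implies item 2 by marginalization. Since each rule involves three variables, it remains to prove that items 1 and 3 are equivalent.

**Necessity.** Let $H$ be a model for $G$. All paths below are in $H$. Rule (R1) is transitivity of ancestry.

For (R2), take directed paths from $a$ to $b$ and from $a$ to $c$. If one contains the other's endpoint, then $b\to c$ or $c\to b$. Otherwise Lemma A.1(a) gives $b\leftrightarrow c$.

For (R3), suppose that $b$ is not an ancestor of $a$. Then neither is $c$. Take a confounding path between $a$ and $b$, and extend its branch to $b$ onward to $c$. The extended branch avoids $a$ and the other branch avoids $c$, so $a\leftrightarrow c$.

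For (R4), suppose that a confounding path joins $a$ and $c$. Its branch to $a$ avoids $b$ by acyclicity. If the branch to $c$ contains $b$, then $a\leftrightarrow b$. If not, extending the branch to $a$ onward to $b$ gives $b\leftrightarrow c$. Both contradict the premises.

**Sufficiency.** No statement contains a two-cycle, so by (R1) the directed edges of $G$ form a strict partial order $<$. Define $H$ to have:

- the covers of $<$ as its directed edges;
- each edge $a\leftrightarrow b$ of $G$ with $a,b$ incomparable;
- each edge $a\leftrightarrow b$ of $G$ with $a<b$ for which no $c$ satisfies $a<c<b$ and $a\leftrightarrow c$.

The ancestor relation of $H$ is $\le$, so only the bidirected statements need checking.

Let $u\leftrightarrow v$ be in $G$. If $u,v$ are incomparable, this edge is in $H$. If $u<v$, choose a minimal $b$ with $u<b\le v$ and $u\leftrightarrow b$. Then $u\leftrightarrow b\to\dots\to v$ is a confounding path in $H$.

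Conversely, let a confounding path of $H$ join $u$ and $v$, named so that $v\not<u$. Take an exit edge from $x\le u$ to $y\le v$, where $y\not\le u$. By (R3), it suffices to show $u\leftrightarrow y$ in $G$. There are four cases.

- The edge is $x\to y$. Then $x<u$, and (R2) gives $u\sim y$. Since $x<y$ is a cover, $u\not<y$. Hence $u\leftrightarrow y$.
- The edge is $x\leftrightarrow y$ with $x=u$. There is nothing to prove.
- The edge is $x\leftrightarrow y$ with $x<u$ and $x\not<y$. Apply (R3) to $(y,x,u)$.
- The edge is $x\leftrightarrow y$ with $x<u$ and $x<y$. By (R2), $u\leftrightarrow y$ or $u\Rightarrow y$. In the latter case, the definition of $H$ gives $x\Rightarrow u$, and (R4) contradicts $x\leftrightarrow y$. ∎

### B.2. Proof of Theorem 2.4

Necessity follows by marginalization. For sufficiency, let $n>7$. A *local model* is a model for a set of three to seven variables.

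Write $x\to_z y$ and $x\leftrightarrow_z y$ for the edges in the statement on $\{x,y,z\}$. In every local model containing these variables, they mean that a directed or confounding path avoiding $z$ exists. For fixed $z$, they form a statement graph $G_z$ on $V\setminus\{z\}$. It satisfies (R1)–(R4), because deleting $z$ from a local model gives a model for the corresponding part of $G_z$.

Write $x\le_z y$ if $x=y\ne z$ or $x\to_z y$. Write $x<y$ if $x$ is a proper ancestor of $y$ in a local model. This does not depend on the model, since two triples containing $x,y$ lie in a common compatible set, and it is a strict partial order.

A *shield* for $b$ is a pair $(u,w)$, with $u,w,b$ distinct, such that neither $b\to_w u$ nor $u\leftrightarrow_w b$. It *protects* each $x\le_w u$. We exclude edges in two ways:

- A shield $(u,w)$ for $b$ excludes $x\leftrightarrow b$ for every protected $x$, and $x\to b$ for every protected $x\ne u$.
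- A vertex $q\notin\{x,b\}$ excludes $x\to b$ if $x\to_q b$ fails.

A local model that contains the excluding vertices cannot contain the excluded edge. For shields, this follows from Lemma A.1(a).

Let $H$ consist of all edges on $V$ that are not excluded. Its directed edges respect $<$, so it is an ADMG. We show that $H-z$ has statement graph $G_z$ for every $z$, which makes $H$ a model.

**Step 1: The ancestor relation of $H-z$ is $\le_z$.** Each directed edge of $H-z$ belongs to the transitive graph $G_z$. Conversely, a cover $x\to_z y$ is an edge of every local model containing $x,y,z$, so it is not excluded.

**Step 2: A confounding path between $u$ and $v$ in $H-z$ implies $u\leftrightarrow_z v$.** Assume $v\not\le_z u$, and take an exit edge into $y\le_z v$. It is not excluded, so $(u,z)$ is not a shield for $y$. Thus $u\leftrightarrow_z y$, and (R3) gives $u\leftrightarrow_z v$.

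**Step 3: If $a\leftrightarrow_z b$ and $a,b$ are incomparable under $\le_z$, then a confounding path joins them in $H-z$.** If they have a common ancestor in $H-z$, use Lemma A.1(a). Otherwise choose a pair $x\le_z a$, $y\le_z b$ with $x\leftrightarrow_z y$ that is minimal in the product order.

In any local model containing $x,y,z$, a confounding path between $x$ and $y$ avoiding $z$ must use a bidirected edge. By minimality, this edge is $x\leftrightarrow y$. It is therefore in $H$, and Lemma A.1(a) applies.

**Step 4: The same holds if $a\leftrightarrow_z b$ and $a\to_z b$.** Suppose not, and choose $b$ minimal under $\le_z$ for the given $a,z$. Put $A=\{x:x\le_z a\}$. Then
$$\text{no } y\notin A \text{ satisfies both } a\leftrightarrow_z y \text{ and } y\to_z b.\tag{1}$$
Otherwise Step 3 or minimality would give a confounding path between $a$ and $y$ in $H-z$, which extends to $b$.

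A *bypass from $x$* is an edge $x\leftrightarrow b$ with $x\in A$, or an edge $x\to b$ with $x\in A\setminus\{a\}$. Every bypass is excluded, since a bypass in $H$ would give the desired path. Yet by Lemma A.1(b) and (1), every local model containing $a,b,z$ contains a bypass.

Each $x\in A$ is protected by a shield for $b$. Indeed, $x\leftrightarrow b$ is excluded either by such a shield or by a shield $(u,w)$ for $x$ that protects $b$. In the second case, (R3) and $x<b$ rule out $x\leftrightarrow_w b$, so $(x,w)$ is a shield for $b$. From now on, all shields are for $b$.

*The first shield.* Choose a shield $(u_1,c)$ protecting $a$, with $c$ minimal under $<$. Consider a bypass from $x$ in a local model containing $a,b,z,u_1,c$. A directed path from $x$ to $a$ avoiding $z$ must contain $c$, since otherwise the shield excludes the bypass. Hence $x\le_z c$ and $c\in A\setminus\{a\}$.

*The second shield.* Choose a shield $(u_2,w)$ protecting $c$, with $u_2\ne c$ if possible. If this is impossible, then $u_2=c$ and some vertex $q$ excludes $c\to b$. Let $M$ be a local model on $\{a,b,z,u_1,c,w,u_2\}$ in the first case, and on $\{a,b,z,u_1,c,w,q\}$ in the second.

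The model $M$ contains neither $c\to b$ nor $c\leftrightarrow b$, so it has a bypass from some $x_0<c$. A directed path from $x_0$ to $c$ must contain $w$, since otherwise the second shield excludes this bypass. Thus $w<c$. By the choice of $c$,
$$\text{no shield of the form }(u,w)\text{ protects }a.\tag{2}$$

*A second path from $c$ to $b$.* Let $P$ be a directed path in $M-z$ from $c$ through $a$ to $b$. It avoids $w$ because $w<c$. By Lemma A.1(a), the first shield forces $u_1$ to lie on $P$ at or after $a$, and the second forces $u_2$ to lie on $P$. By (2), $u_2$ lies before $a$ and $(u_1,w)$ is not a shield. Therefore $u_1\leftrightarrow_w b$.

Apply Lemma A.1(b) to $u_1,b$ in $M-w$. We obtain an exit edge from $x$ to $y$, a directed path $R$ from $x$ to $u_1$, and a directed path $Q$ from $y$ to $b$, all in $M-w$. The path $Q$ avoids the ancestors of $u_1$ in $M-w$, and in particular the part of $P$ up to $u_1$.

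If $R$ avoided $c$, we would have $u_1\leftrightarrow_c b$. So we can follow $R$ to $c$ and then $P$ to $u_2$. Together with the exit edge and $Q$, this gives $u_2\leftrightarrow_w b$ unless $x=u_2$ and the exit edge is directed. We conclude that $x=c=u_2$, that the exit edge is $c\to y$, and that $q$ is defined.

*The contradiction.* Since $c\to_q b$ fails, $q$ lies on both $P$ and $Q$. It therefore comes after $a$ on $P$, and (1) shows that $a\leftrightarrow_z q$ fails. The path from $c$ to $a$ along $P$ and the path from $c$ to $q$ through $y$ form a confounding path, so $z$ lies on $Q$ before $q$.

It follows that $c\to_q a$ and $c\to_q z$. Since $c\to_q b$ fails, neither $a$ nor $z$ is an ancestor of $b$ or of $c$ in $H-q$.

The bypass from $x_0$ shows that $c\leftrightarrow_q b$, and $c,b$ are incomparable under $\le_q$. Step 3 gives a confounding path between $c$ and $b$ in $H-q$, which must avoid $a$ and $z$. Extend its branch to $c$ by a directed path from $c$ to $a$ in $H-z$. Lemma A.1(a) now gives a confounding path between $a$ and $b$ in $H-z$, a contradiction. ∎

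### B.3. Proof of Theorem 2.5

Take vertices $c_0,\dots,c_m$, $w_0,\dots,w_m$, $b$, and a further set $Z$ of size $k-2$. Let $B$ have the edges
$$c_t\to c_{t-1},\quad c_t\leftrightarrow c_{t-1}\quad(1\le t\le m),\qquad c_0\to b,$$
$$c_t\to w_t\to z\to b\quad(0\le t\le m,\ z\in Z).$$
The list consists of the marginals of $B$, with one change. On $S_0=Z\cup\{c_0,b\}$, we add $u\leftrightarrow b$ for every $u\in S_0\setminus\{b\}$.

**Small sets are compatible.** A set of fewer than $m$ variables avoids $\{c_r,w_r\}$ for some $1\le r\le m$. Let $B_r$ be $B$ with the additional edge $c_r\leftrightarrow b$. It suffices to show that $B_r$ has the listed marginal on each $k$-set $S$ avoiding $\{c_r,w_r\}$.

Since $b$ has no children, the additional edge can only create marginal edges $u\leftrightarrow b$, through a directed path from $c_r$ to $u$. We may therefore assume $b\in S$. If $B$ has a directed path from $c_r$ to $b$ avoiding $S\setminus\{b\}$, Lemma A.1(a) shows that these edges already occur in the marginal of $B$.

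Such a path exists unless $S=Z\cup\{c_t,b\}$ with $t<r$. On these sets, the marginal of $B_r$ has $u\leftrightarrow b$ for every $u\ne b$. For $t=0$, this is the changed statement. For $t\ge1$, the marginal of $B$ already has these edges, through the paths
$$c_t\leftrightarrow c_{t-1}\to\dots\to c_0\to b\qquad\text{and}\qquad z\leftarrow w_0\leftarrow c_0\to b.$$

**The list is incompatible.** Suppose that $H$ is a model. The directed statements show that the proper ancestors of $b$ in $H-Z$ are $c_0,\dots,c_m$. The statement on $S_0$ requires a confounding path between $c_0$ and $b$ in $H-Z$. Its last edge is either $c_t\to b$ with $t\ge1$, or $c_t\leftrightarrow b$ with $t\ge0$. That edge occurs in every marginal containing its endpoints.

Since $k\ge4$, both options contradict the list. The edge $c_t\to b$ is absent on any $k$-set containing $c_t,b,c_{t-1},w_t$. The edge $c_t\leftrightarrow b$ is absent on any $k$-set containing $c_t$, $b$ and those of $c_{t-1},c_{t+1}$ that exist. None of these sets is $S_0$. ∎

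### B.4. Proofs of Theorem 3.3 and Lemma 3.2

We simulate weights by a standard blow-up. Given positive integers $\omega(v)$, let $G^\omega$ have copies $v_1,\dots,v_{\omega(v)}$ of each variable $v$, with $v_i\Rightarrow v_j$ for $i<j$. Copies of different variables are related as in $G$. Define the *weight* of a pair $\{u,v\}$ to be $\omega(u)\omega(v)$.

**Lemma B.1.** *If $G$ is compatible, so is $G^\omega$. In general, $\operatorname{err}(G^\omega)$ is the minimum total weight of pairs that must be changed to make $G$ compatible.*

*Proof.* For the first claim, it suffices by Theorem 2.3 to find models for triples containing several copies of one variable. Three copies are modeled by a chain. For $v_i,v_j$ with $i<j$ and a copy of $x$, take the edges between $v$ and $x$, move arrowheads at $v$ to $v_i$ and tails at $v$ to $v_j$, and add $v_i\to v_j$.

Blowing up a repair of $G$ now gives one inequality. For the other, restrict an optimal repair of $G^\omega$ to one independent, uniformly random copy of each variable. This gives a repair of $G$ whose expected weight is at most $\operatorname{err}(G^\omega)$. ∎

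*Proof of Theorem 3.3.* Take a Label Cover instance. An *element* is a pair $(v,\alpha)$ of a vertex and a label, and its cost is $\deg(v)$. A set $\Lambda$ of elements *satisfies* $e=(u,v)$ if it contains $(u,\alpha)$ and $(v,\pi_e(\alpha))$ for some $\alpha$. Let $\mathrm{opt}$ be the least cost of a set satisfying all edges. Then $\mathrm{opt}\le K:=2|E||\Sigma|$.

Value $1$ gives $\mathrm{opt}\le2|E|$. Conversely, suppose that an optimal set has $\ell_v$ labels at $v$, and choose one uniformly at each vertex. The edge $(u,v)$ is satisfied with probability at least $1/(\ell_u\ell_v)\ge4/(\ell_u+\ell_v)^2$. The average of $\ell_u+\ell_v$ over edges is $\mathrm{opt}/|E|$. By Jensen's inequality, value at most $\delta$ implies $\mathrm{opt}\ge2|E|/\sqrt\delta$.

**Networks.** For each element, create two vertices joined by an edge, called its *switch*. For each $e=(u,v)$, list the image of $\pi_e$ as $\beta_1,\dots,\beta_r$, and create new *junction* vertices $s_e=j_0,j_1,\dots,j_r=t_e$. Connect $j_{i-1}$ to $j_i$ by two routes:

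- one through the switch of $(v,\beta_i)$;
- one through the switches of all $(u,\alpha)$ with $\pi_e(\alpha)=\beta_i$, in series, with a new junction between consecutive switches.

The edges from junctions to switch endpoints are *wires*. Let $Z_e$ be the vertex set of this network, and let $Y$ be the set of all vertices created. Networks share only switches, so $Z_e$ induces exactly the network of $e$. Deleting the switches of $\Lambda$ separates $s_e$ from $t_e$ within $Z_e$ if and only if $\Lambda$ satisfies $e$.

**Statements.** Add two vertices $b_e,d_e$ for each $e$. The statement graph $G$ has exactly these edges:

- a bidirected edge for each wire and switch;
- $s_e\to b_e$, and $b_e\leftrightarrow y$ for all $y\notin\{b_e,t_e,d_e\}$;
- $x\to d_e$ for all $x\in Z_e\cup\{b_e\}$, and $d_e\leftrightarrow y$ for all $y\notin\{b_e,d_e\}$.

With $L=|E||Y|K$, assign the following polynomially bounded weights.

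| Vertex | $\omega$ |
|---|---|
| $b_e$ | $1$ |
| the two endpoints of the switch of $(v,\alpha)$ | $L$ and $L\deg(v)$ |
| junctions other than $s_e,t_e$ | $LK$ |
| $s_e,\ t_e,\ d_e$ | $L^2K$ |

We claim that
$$L^2\,\mathrm{opt}\le\operatorname{err}(G^\omega)\le L^2(\mathrm{opt}+1).\tag{3}$$

**Upper bound.** Delete the switches of an optimal $\Lambda$, at weight $L^2\,\mathrm{opt}$. Let $A_e$ be the resulting component of $s_e$ within $Z_e$, so that $t_e\notin A_e$. Add $x\to b_e$ for $x\in A_e$, and delete $x\leftrightarrow b_e$ for $x\in Z_e\setminus A_e$. The pairs $\{s_e,b_e\}$ and $\{t_e,b_e\}$ are unchanged, so these changes weigh at most $|E||Y|LK=L^2$.

We check the four rules. The only directed paths of length two are $x\to b_e\to d_e$ with $x\in A_e$. They have $x\to d_e$ and $x\leftrightarrow b_e$, so (R1) and (R4) hold. All vertices $b_e,d_f$ are pairwise adjacent, so (R2) holds.

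For (R3), suppose that $a\leftrightarrow y$ and $y\to c$ but not $a\leftrightarrow c$.

- If $c=d_e$, then $a=b_e$ and $y\in A_e$, so $y\to a$.
- If $c=b_e$, then $y\in A_e$, and either $a=d_e$ or $a\in Z_e\setminus A_e$. The second option is impossible because $A_e$ is a component, and the first gives $y\to a$.

**Lower bound.** Consider a repair of weight less than $L^2\,\mathrm{opt}\le L^2K$. It changes no wire and no pair containing any $s_e$, $t_e$ or $d_e$. The elements whose switches it changes cost less than $\mathrm{opt}$, so they fail to satisfy some $e$. Hence $Z_e$ contains a path of unchanged statements
$$s_e=x_0\leftrightarrow x_1\leftrightarrow\dots\leftrightarrow x_h=t_e.$$
In the repaired graph we have $x_0\to b_e$. Suppose that $x_i\to b_e$. Rule (R3) for $(x_{i+1},x_i,b_e)$ gives $x_{i+1}\leftrightarrow b_e$. Rule (R3) for $(b_e,x_{i+1},d_e)$ then gives $x_{i+1}\to b_e$. By induction $t_e\to b_e$, although that pair is unchanged and nonadjacent. This proves (3).

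By (3), instances of value $1$ and of value at most $\delta$ give scores that differ by a factor of at least $2/(3\sqrt\delta)$. Since $G^\omega$ has polynomial size, Theorem A.2 yields both hardness claims.

Finally, add all edges $b_e\leftrightarrow d_e$ to $G$. Rules (R1), (R2) and (R4) hold as before. Rule (R3) could only fail for $(t_e,s_e,b_e)$, but $t_e$ and $s_e$ are nonadjacent. The blow-up of this graph is therefore compatible. It differs from $G^\omega$ only by bidirected edges parallel to directed ones, so $\operatorname{anc}(G^\omega)=0$. ∎

*Proof of Lemma 3.2.* Use the statements above for the single network $s\leftrightarrow x\leftrightarrow t$, with additional vertices $b,d$. Give weight $m$ to $s,t,d$ and weight $1$ to $x,b$. Deleting either $x$ or $b$ leaves a graph satisfying (R1)–(R4), so every incompatible triple of the blow-up contains both. A repair of weight less than $m$ changes only $\{x,b\}$. The induction in the lower bound then gives $t\to b$, a contradiction. ∎

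### B.5. Proof of Theorem 3.4

Call a statement graph *simple* if it has at most one edge per pair. A simple graph equals $\overline{G^*}$ for some compatible $G^*$ if and only if, for all distinct $a,b,c$,

- **(A1)** $a\to b$ and $b\to c$ imply $a\to c$;
- **(A2)** $a\sim b$ and $b\to c$ imply $a\sim c$.

Indeed, (A2) follows from (R1) if $a\to b$, from (R2) if $b\to a$, and from (R3) otherwise. Conversely, given (A1) and (A2), adding a bidirected edge beside each directed edge produces a graph satisfying (R1)–(R4).

The bad triples are thus those that violate (A1) or (A2). Any repair changes a pair in each of them, so $\tau^*(G)\le\operatorname{anc}(G)$.

**Pivots.** For a vertex $p$ of a simple graph, put
$$I=\{u:u\to p\},\qquad O=\{u:p\to u\},\qquad S=\{u:u\sim p\}.$$
The instances of (A1) and (A2) on $\{p,u,v\}$ amount to the following conditions on the pair $\{u,v\}$.

| Relation | Required if | Permitted if |
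|---|---|---|
| $u\to v$ | $u\in I$ and $v\in O$ | $v\in I$ implies $u\in I$; $u\in O$ implies $v\in O$; and $u\in S$ implies $v\in S$ |
| $u\sim v$ | one is in $O$ and the other in $S$ | $u\in I$ implies $v\in S$; and $v\in I$ implies $u\in S$ |

A *pivot* at $p$ adds the required relations and removes those that are not permitted. Since $I$ and $O$ are disjoint subsets of $S$, required relations are permitted. If $u\to v$ is required or permitted, the same holds for $u\sim v$. If $u\to v$ is required, then $v\to u$ is not permitted. The result is therefore a simple graph with no bad triple containing $p$. The pivot changes exactly the set $M(p)$ of pairs that formed a bad triple with $p$.

**No new bad triple appears.** Consider a rule on $a,b,c\ne p$ whose premises are both permitted. We claim that its conclusion is permitted, and that it is required if one premise is required.

For (A1), the three implications in the table compose. If either premise is required, they give $a\in I$ and $c\in O$.

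For (A2), $a\in I$ gives $b\in S$ and then $c\in S$, while $c\in I$ gives $b\in I$ and then $a\in S$. So $a\sim c$ is permitted. If $b\to c$ is required, then $c\in O$ and $a\in S$. If $a\sim b$ is required, then so is $a\sim c$, because $c$ inherits membership in $O$ and $S$ from $b$.

Now suppose that a rule is violated after the pivot. Its premises are permitted, so its conclusion is permitted but absent. The conclusion was therefore absent before and is not required. Hence neither premise is required, and both were present before. The violation is not new.

**Each pair changes at most twice.** After a pivot at $p$, no triple containing $p$ is ever bad again, so no pair containing $p$ changes again. The conditions imposed by $p$ thus remain in force, and each of $u\to v$, $v\to u$ and $u\sim v$ changes at most once. If both directed relations change, the pair starts with one direction and ends with the other, so $u\sim v$ does not change.

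**Counting.** Let $x$ attain $\tau^*(G)$, and start from $\overline G$. If $\beta>0$ bad triples remain, then
$$\sum_p|M(p)|=3\beta\le3\sum_p\sum_{e\in M(p)}x_e.$$
Hence some $p$ satisfies $0<|M(p)|\le3\sum_{e\in M(p)}x_e$. Pivot there and repeat. No vertex is used twice, so no bad triple remains after at most $n$ pivots.

Let $F$ be the set of changed pairs, and let $m_e\in\{1,2\}$ count the changes to $e\in F$. Summing over pivots gives $\sum_F m_e\le3\sum_F x_em_e$. Since $x_e\le1$,
$$|F|=\sum_{e\in F}m_e-\sum_{e\in F}(m_e-1)\le\sum_{e\in F}x_e(2m_e+1)\le5\,\tau^*(G).$$
Adding a bidirected edge beside each directed edge of the final graph gives $G^*$. ∎
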